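\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[textwidth=6in,textheight=8.5in,centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\asym}{\sigma^2_{\mathrm{asym}}}

\begin{document}
\title{A Short Proof of Asymptotic Normality for\\
Variational Bayes with Intractable Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational Bayes with Intractable Likelihood (VBIL) fits a posterior
approximation from unbiased likelihood estimates. Tran, Nott and Kohn show
that its iterates are asymptotically normal, with a variance that is affine in
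the variance of the log-likelihood estimator. Their argument leaves the main
difficulty to Sacks's central limit theorem for stochastic approximation. This
paper proves the whole result, Sacks's theorem included, under the same
hypotheses. We show that iteration $t$ shrinks a suitable distance to the
limiting normal law by a fraction of order $1/t$, while adding an error of
smaller order. A second moment bound and one Taylor expansion suffice. No
central limit theorem, characteristic function, almost sure convergence
theorem or auxiliary process is used.

\medskip\noindent{\bf Keywords.} Asymptotic variance, contraction method,
control variate, Lindeberg replacement, natural gradient, stochastic
approximation.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a model with prior $p(\theta)$, likelihood $p(y|\theta)$ and posterior
$\pi(\theta)$, in which the likelihood is accessible only through an unbiased
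estimator. The VBIL algorithm of \citet{Tran:2017} approximates $\pi$ by a
member $q_\lambda$ of a parametric family, and finds $\lambda$ by the
stochastic approximation scheme of \citet{Robbins:1951}. Their Theorem~1 says
that the error after $M$ iterations, multiplied by $\sqrt M$, has a normal
limit. It also says that estimating the likelihood adds to the limiting
variance a term proportional to $\sigma^2$, the variance of the log-likelihood
estimator. The second statement is a short calculation. The first is quoted
from \citet{Sacks:1958}, and this is where the length of a complete proof lies.

Several routes to such a normal limit are known. \citet{Chung:1954} uses the
method of moments, and assumes that the noise has moments of all orders.
\citet{Sacks:1958} writes the error as a weighted sum over all past iterations,
estimates the weights and the accumulated nonlinear remainder, and applies a
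central limit theorem for martingale arrays; see \citet{Lelong:2010} for a
modern proof of this type. \citet{Haque:2026} obtain convergence rates, under
stronger assumptions, by coupling the iterates to a linear process and applying
Stein's method to that process.

The simplest earlier proof that we know, and the closest to ours, is that of
\citet{Fabian:1968}, written out in one dimension by \citet{Renlund:2011}. It
first treats a linearized process, comparing its characteristic functions step
by step with a recursively defined sequence of functions. It identifies the
limit of that sequence by running a second process with Gaussian noise. It then
returns to the nonlinear process through Egorov's theorem and a further
recursion for the linearization error. This last stage needs the almost sure
convergence of the iterates, which has to be proved separately.

We keep Fabian's idea of a one-step error inequality, but apply it to the
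distance between the \emph{actual} iterate and the \emph{final} normal law.
The other stages then disappear. The distance is taken over test functions
whose first three derivatives are bounded by one. The first derivative absorbs
the nonlinearity at the step where it arises, and the other two allow the noise
at that step to be replaced by Gaussian noise. What remains is a linear
Gaussian step, which preserves the limiting law and contracts the distance.

The ingredients are classical. The replacement of one noise term at a time is
due to \citet{Lindeberg:1922}; see also \citet{Trotter:1959}. Contraction in a
smooth metric of the kind introduced by \citet{Zolotarev:1976} is a standard
tool for distributional recursions, and \citet{Neininger:2004} use it to obtain
normal limits when the contraction factors tend to one, as they do here.
Zolotarev's third order metric requires the first two moments to match
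exactly. Bounding the lower derivatives as well removes this requirement, which
matters because the moments of a nonlinear recursion are not explicit. Our
contribution is the short proof that results from this combination.

Section~\ref{sec:vbil} defines the algorithm, and Section~\ref{sec:effect}
states the theorem with all its hypotheses. Section~\ref{sec:applications}
gives two further uses of the argument, which the main proof does not need.
The Appendix contains the proofs.

\section{Variational Bayes with an estimated likelihood}\label{sec:vbil}
This section recalls the construction of \citet{Tran:2017}. As in their
theorem, $\lambda$ is a real number. Write $\wh p_N(y|\theta)=p(y|\theta)e^z$
for the likelihood estimator based on $N$ particles, $g_N(z|\theta)$ for the
density of $z$, and $h(\theta)=\log\{p(\theta)p(y|\theta)\}$. VBIL minimizes
the Kullback-Leibler divergence from $q_\lambda(\theta)g_N(z|\theta)$ to
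$\pi(\theta)e^zg_N(z|\theta)$, that is,
\begin{equation}\label{eq:KL}
\KL(\lambda)=\E\{\log q_\lambda(\theta)-h(\theta)-z\}+\log p(y),
\qquad \theta\sim q_\lambda,\quad z\sim g_N(\cdot|\theta).
\end{equation}
Let $\zeta_\lambda(\theta)=\nabla_\lambda\log q_\lambda(\theta)$ be the score
and $I_F(\lambda)=\E\{\zeta_\lambda(\theta)^2\}$ the Fisher information. The
construction presupposes that $0<I_F(\lambda)<\infty$ and that one may
differentiate under the integral sign. Hence $\E\zeta_\lambda(\theta)=0$ and
\[
\nabla_\lambda\KL(\lambda)
=\E\big[\zeta_\lambda(\theta)\{\log q_\lambda(\theta)-h(\theta)-z\}\big].
\]

\subsection{Control variate}
Given $S$ independent draws $(\theta_s,z_s)$ and any constant $\kappa$, the
quantity
\[
\wh D_\kappa(\lambda)=\frac1S\sum_{s=1}^S\zeta_\lambda(\theta_s)
\{\log q_\lambda(\theta_s)-h(\theta_s)-z_s-\kappa\}
\]
is unbiased for $\nabla_\lambda\KL(\lambda)$. Its counterpart for a known
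likelihood, $\wt D_\kappa(\lambda)$, is obtained by deleting the $z_s$. We
write $\wh D(\lambda)$ and $\wt D(\lambda)$ for these estimators when each is
given its own variance-minimizing $\kappa$. This is the choice analysed by
\citet{Tran:2017}. In practice $\kappa$ is itself estimated, and neither their
proof nor ours accounts for that additional error.

\subsection{Natural gradient}
Put $P(\lambda)=1$ for the traditional gradient and
$P(\lambda)=I_F(\lambda)^{-1}$ for the natural gradient \citep{Amari:1998}. The
noisy gradients used in the search are
\[
\wh G(\lambda)=P(\lambda)\wh D(\lambda),\qquad
\wt G(\lambda)=P(\lambda)\wt D(\lambda).
\]
Below, $G$ stands for either of them.

\begin{algorithm}\label{alg}
Fix $\lambda_0$ and $A>0$. For $t=0,1,\ldots$, use fresh samples to draw $G_t$
from the distribution of $G(\lambda_t)$, and set
\[
\lambda_{t+1}=\lambda_t-\frac{A}{t+1}\,G_t .
\]
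\end{algorithm}

\noindent The step sizes of \citet{Tran:2017} correspond to $A=1$. We denote
the $M$th iterate by $\wh\lambda_M$ when $G=\wh G$, and by $\wt\lambda_M$ when
$G=\wt G$.

\section{The effect of noise in the likelihood}\label{sec:effect}
This section states the limit theorem. Assumptions 1 and 2 of
\citet{Tran:2017}, which follow \citet{Pitt:2012}, are needed only through the
following consequence.

\begin{assumption}\label{ass:z}
The number of particles is chosen, as a function of $\theta$, so that
$\E(z|\theta)=-\sigma^2/2$ and $\V(z|\theta)=\sigma^2$ for a constant
$\sigma^2>0$.
\end{assumption}

The remaining hypotheses are the regularity conditions of Theorem~1 of
\citet{Sacks:1958}. To state them, let
\[
m(\lambda)=\E G(\lambda),\qquad \xi(\lambda)=G(\lambda)-m(\lambda),\qquad
v(\lambda)=\E\{\xi(\lambda)^2\},
\]
and let $\lambda^*$ be the root of $\nabla_\lambda\KL$. All functions are Borel
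measurable.

\begin{assumption}\label{ass:sacks}\leavevmode
\begin{itemize}
\item[(a)] $m(\lambda)=b(\lambda)(\lambda-\lambda^*)$, where $b$ is continuous
at $\lambda^*$ and $K\le b(\lambda)\le K_1$ for all $\lambda$, with constants
$K,K_1$ such that $2AK>1$.
\item[(b)] $v$ is bounded, and $v(\lambda)\to v(\lambda^*)$ as
$\lambda\to\lambda^*$.
\item[(c)] The functions
$w_R(\lambda)=\E\{\xi(\lambda)^2\,1_{\{|\xi(\lambda)|>R\}}\}$ satisfy
\[
\lim_{R\to\infty}\ \lim_{\delta\downarrow0}\
\sup_{|\lambda-\lambda^*|<\delta}w_R(\lambda)=0 .
\]
\end{itemize}
\end{assumption}

\noindent Condition (a) says that the graph of $m$ lies between two lines
through the root, and that $m$ is differentiable at the root. We write
$\alpha=b(\lambda^*)=m'(\lambda^*)$. Also, $\zeta_*=\zeta_{\lambda^*}$, and
$\V_*$ is the variance under $q_{\lambda^*}$.

\begin{theorem}[\citealp{Sacks:1958,Tran:2017}]\label{thm}
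Let Assumption~\ref{ass:z} hold, and let $\wh G$ satisfy
Assumption~\ref{ass:sacks}.
\begin{itemize}
\item[(i)] As $M\to\infty$,
\[
\sqrt M(\wh\lambda_M-\lambda^*)\stackrel{d}{\to}
\N\Big(0,\;c_{\lambda^*}\V\big(\wh G(\lambda^*)\big)\Big),
\qquad c_{\lambda^*}=\frac{A^2}{2A\alpha-1}>0 .
\]
Neither $\lambda^*$ nor $c_{\lambda^*}$ depends on $\sigma^2$. If $\wt G$
satisfies Assumption~\ref{ass:sacks}, the same statement holds for
$\wt\lambda_M$ and $\wt G$, with the same $\lambda^*$ and $c_{\lambda^*}$.
\item[(ii)] The asymptotic variances
$\asym(\wh\lambda_M)=c_{\lambda^*}\V(\wh G(\lambda^*))$ and
$\asym(\wt\lambda_M)=c_{\lambda^*}\V(\wt G(\lambda^*))$ satisfy
\[
\asym(\wh\lambda_M)=\asym(\wt\lambda_M)+\sigma^2\tau(\lambda^*,S),\qquad
\tau(\lambda^*,S)=\frac{c_{\lambda^*}P(\lambda^*)^2\,\V_*\{\zeta_*(\theta)\}}{S}.
\]
\end{itemize}
\end{theorem}

The two choices of $P$ give the two formulas for $\tau$ in \citet{Tran:2017}.
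A limiting variance of zero is allowed. Because the limit does not depend on
$\lambda_0$, a random starting value is covered by conditioning on it.

The choice of $\kappa$ matters for (ii). The variance of either estimator is a
quadratic in $\kappa$ with leading coefficient $I_F(\lambda)/S$, and the proof
shows that estimating the likelihood moves its minimizer by $\sigma^2/2$.
Holding $\kappa$ fixed would therefore produce a term in $\sigma^4$.

\section{Applications of the argument}\label{sec:applications}
\subsection{Application to the mean squared error}
Convergence in distribution does not by itself identify the limit of the mean
squared error. Here that limit follows without further assumptions.

\begin{proposition}\label{prop:mse}
If $G$ satisfies Assumption~\ref{ass:sacks}, then the iterates of
Algorithm~\ref{alg} satisfy
$M\,\E(\lambda_M-\lambda^*)^2\to c_{\lambda^*}v(\lambda^*)$.
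\end{proposition}

\subsection{Application to a vector parameter}
Now let $\lambda\in\mathbb R^d$. Each coordinate of $\wh D$ and $\wt D$ has its
own optimal $\kappa$, $v(\lambda)$ is a covariance matrix, and $|\cdot|$ is the
Euclidean norm. Replace Assumption~\ref{ass:sacks}(a) by the requirements that
$m$ be differentiable at $\lambda^*$, with Jacobian $H$, and that
\[
(\lambda-\lambda^*)^\top m(\lambda)\ge K|\lambda-\lambda^*|^2,\qquad
|m(\lambda)|\le K_1|\lambda-\lambda^*|,\qquad 2AK>1 .
\]
The matrix $H$ need not be symmetric, which is useful for the natural
gradient. Put $B=AH-I/2$ and
$\mathcal L(C)=A^2\int_0^\infty e^{-uB}Ce^{-uB^\top}du$.

\begin{proposition}\label{prop:vector}
Under Assumption~\ref{ass:sacks} in this form,
$\sqrt M(\lambda_M-\lambda^*)\stackrel{d}{\to}\N(0,\Sigma)$ with
$\Sigma=\mathcal L(v(\lambda^*))$. Under Assumption~\ref{ass:z}, the matrices
$\Sigma$ for $\wh G$ and $\wt G$ are related by
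\[
\wh\Sigma=\wt\Sigma+\frac{\sigma^2}{S}\,
\mathcal L\big(P(\lambda^*)I_F(\lambda^*)P(\lambda^*)\big).
\]
\end{proposition}

\section{Conclusion}
Both parts of the VBIL limit theorem can be read off from a single iteration.
Normality holds because one iteration is, up to an error $o(1/t)$, a
contraction towards the limiting law. The variance is affine in $\sigma^2$
because, after a shift of the control variate constant, estimating the
likelihood only adds conditionally centred noise to the gradient.

\section*{Appendix}
We use one fact about real sequences, a form of a lemma of \citet{Chung:1954}.

\begin{lemma}\label{lem}
Suppose that $u_{t+1}\le p_tu_t+e_t$ for all large $t$, where
$t(1-p_t)\to\beta>0$ and $\limsup te_t\le C$. Then $\limsup u_t\le C/\beta$.
\end{lemma}

\begin{proof}
Fix $L>C/\beta$. From some $t_0$ on, $0<p_t<1$ and $e_t\le(1-p_t)L$, so that
$u_{t+1}-L\le p_t(u_t-L)$. As $\sum(1-p_t)=\infty$, we have
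$\prod_{t\ge t_0}p_t=0$, and therefore $\limsup u_t\le L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
(i) By \eqref{eq:KL} and Assumption~\ref{ass:z},
$\KL(\lambda)=\KL(q_\lambda\|\pi)+\sigma^2/2$. So $\wh G$ and $\wt G$ have the
same mean $m(\lambda)=P(\lambda)\nabla_\lambda\KL(q_\lambda\|\pi)$, and
$\lambda^*$, $\alpha$ and $c_{\lambda^*}$ are common to both and free of
$\sigma^2$. Also $2A\alpha\ge2AK>1$. It remains to prove the normal limit for
any $G$ satisfying Assumption~\ref{ass:sacks}. Replacing $G$ by $AG$, we may
take $A=1$.

Let $Y_t=\sqrt t\,(\lambda_t-\lambda^*)$, $b_t=b(\lambda_t)$ and
$U_t=\{m(\lambda_t)-G_t\}/\sqrt{t+1}$. Given $\lambda_t$, the variable $U_t$
has mean zero and variance $v(\lambda_t)/(t+1)$. For $t\ge1$,
Algorithm~\ref{alg} reads
\begin{equation}\label{eq:rec}
Y_{t+1}=r_t(b_t)Y_t+U_t,\qquad r_t(k)=\frac{t+1-k}{\sqrt{t(t+1)}},
\end{equation}
and direct calculation gives
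\begin{equation}\label{eq:r}
t\{1-r_t(k)^2\}=2k-1-\frac{k^2}{t+1}.
\end{equation}
We take $t$ so large that $0<r_t(K_1)\le r_t(K)<1$.

\medskip\noindent\emph{Step 1: the second moment.}
By induction, each $\E Y_t^2$ is finite. By \eqref{eq:rec},
\[
\E Y_{t+1}^2\le r_t(K)^2\,\E Y_t^2+\frac{\sup v}{t+1},
\]
so $\E Y_t^2$ is bounded, by Lemma~\ref{lem} with $\beta=2K-1$. In particular
$\lambda_t\to\lambda^*$ in probability. Since $b$, $v$ and $w_R$ are bounded,
conditions (a), (b) and (c) give, respectively,
\begin{equation}\label{eq:limits}
\E(b_t-\alpha)^2\to0,\qquad \E|v(\lambda_t)-v(\lambda^*)|\to0,\qquad
\lim_{R\to\infty}\limsup_{t\to\infty}\E w_R(\lambda_t)=0 .
\end{equation}

\medskip\noindent\emph{Step 2: a linear Gaussian step contracts.}
Put $\Sigma=v(\lambda^*)/(2\alpha-1)$ and $\rho_t=r_t(\alpha)$. Take
$Z\sim\N(0,\Sigma)$ and $W_t\sim\N(0,(1-\rho_t^2)\Sigma)$, independent of each
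other and of the algorithm. Then $\rho_tZ+W_t$ has the same law as $Z$. Let
$\F$ be the class of $C^3$ functions with $|f'|,|f''|,|f'''|\le1$, and define
\[
d_t=\sup_{f\in\F}|\E f(Y_t)-\E f(Z)|\le\E|Y_t|+\E|Z|<\infty .
\]
If $f\in\F$, then $x\mapsto f(\rho_tx+w)/\rho_t$ is in $\F$ for each $w$.
Conditioning on $W_t$ therefore gives
\begin{equation}\label{eq:contract}
|\E f(\rho_tY_t+W_t)-\E f(Z)|
=|\E f(\rho_tY_t+W_t)-\E f(\rho_tZ+W_t)|\le\rho_td_t .
\end{equation}

\medskip\noindent\emph{Step 3: the actual step differs from it by $o(1/t)$.}
Let $f\in\F$. By \eqref{eq:rec} and $|f'|\le1$,
\[
|f(Y_{t+1})-f(\rho_tY_t+U_t)|\le|b_t-\alpha|\,|Y_t|/t .
\]
Next, Taylor's formula gives
\[
|f(x+u)-f(x)-f'(x)u-\tfrac12f''(x)u^2|\le\min(u^2,|u|^3).
\]
Apply this at $x=\rho_tY_t$, with $u=U_t$ and with $u=W_t$, take expectations
given $\lambda_t$, and subtract. The terms $f(x)$ cancel and the linear terms
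have mean zero. Hence $|\E f(Y_{t+1})-\E f(\rho_tY_t+W_t)|\le e_t$, where
\begin{equation}\label{eq:error}
\begin{split}
e_t={}&\frac{\E|(b_t-\alpha)Y_t|}{t}
+\frac12\,\E\Big|\frac{v(\lambda_t)}{t+1}-\E W_t^2\Big|\\
&+\E\min(U_t^2,|U_t|^3)+\E|W_t|^3
\end{split}
\end{equation}
does not depend on $f$. Each of the four terms is $o(1/t)$.
\begin{itemize}
\item For the first, use the Cauchy-Schwarz inequality, the bound on
$\E Y_t^2$, and \eqref{eq:limits}.
\item For the second, use \eqref{eq:limits} and
$t\,\E W_t^2\to(2\alpha-1)\Sigma=v(\lambda^*)$, which follows from
\eqref{eq:r}.
\item For the third, split according to whether $\sqrt{t+1}\,|U_t|>R$. This
bounds $t$ times the term by $\E w_R(\lambda_t)+R^3/\sqrt t$. Let $t\to\infty$
and then $R\to\infty$, using \eqref{eq:limits}.
\item The fourth is $O(t^{-3/2})$, since $W_t$ is centred normal with variance
$O(1/t)$.
\end{itemize}
Together with \eqref{eq:contract}, this shows that
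\[
d_{t+1}\le\rho_td_t+o(1/t).
\]
By \eqref{eq:r}, $t(1-\rho_t)\to\alpha-\frac12>0$, so Lemma~\ref{lem} gives
$d_t\to0$. Every smooth function $f$ of compact support is a multiple of a
member of $\F$, so $\E f(Y_t)\to\E f(Z)$ for all such $f$. That is,
$Y_t\stackrel{d}{\to}\N(0,\Sigma)$.

\medskip\noindent(ii) For every $\kappa$,
\begin{equation}\label{eq:shift}
\wh D_{\kappa+\sigma^2/2}(\lambda^*)=\wt D_\kappa(\lambda^*)
-\frac1S\sum_{s=1}^S\zeta_*(\theta_s)\Big(z_s+\frac{\sigma^2}{2}\Big).
\end{equation}
Following \citet{Tran:2017}, condition on $\theta_1,\ldots,\theta_S$. Then
$\wt D_\kappa(\lambda^*)$ is fixed, and the $z_s+\sigma^2/2$ are independent
with mean zero and variance $\sigma^2$. As $\zeta_*(\theta)$ has mean zero, the
law of total variance gives
\[
\V\big(\wh D_{\kappa+\sigma^2/2}(\lambda^*)\big)
=\V\big(\wt D_\kappa(\lambda^*)\big)+\frac{\sigma^2}{S}\V_*\{\zeta_*(\theta)\}.
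\]
Minimize both sides over $\kappa$ and multiply by
$c_{\lambda^*}P(\lambda^*)^2$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:applications}}
We keep the notation above and again take $A=1$.

\begin{proof}[Proof of Proposition~\ref{prop:mse}]
By \eqref{eq:rec},
\[
\E Y_{t+1}^2=r_t(K)^2\,\E Y_t^2+\frac{\E v(\lambda_t)}{t+1}-\frac{\E Q_t}{t},
\qquad Q_t=t\{r_t(K)^2-r_t(b_t)^2\}Y_t^2\ge0 .
\]
By \eqref{eq:r}, \eqref{eq:limits} and $Y_t\stackrel{d}{\to}Z$, we have
$Q_t\stackrel{d}{\to}2(\alpha-K)Z^2$. Fatou's lemma for convergence in
distribution gives $\liminf\E Q_t\ge2(\alpha-K)\Sigma$. So Lemma~\ref{lem}
applies with $\beta=2K-1$ and
$C=v(\lambda^*)-2(\alpha-K)\Sigma=(2K-1)\Sigma$, and yields
$\limsup\E Y_t^2\le\Sigma$. Fatou's lemma also gives
$\liminf\E Y_t^2\ge\Sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vector}]
Letting $\lambda\to\lambda^*$ along lines gives $x^\top Hx\ge K|x|^2$ for all
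$x$. Differentiating $|e^{-uB}x|^2$ in $u$ then shows that
$\|e^{-uB}\|\le e^{-(K-1/2)u}$ for $u\ge0$, so $\mathcal L$ is well defined.

Step 1 holds for $\E|Y_t|^2$ with $r_t(K)^2$ replaced by
\[
\Big(1+\frac1t\Big)\Big(1-\frac{2K}{t+1}+\frac{K_1^2}{(t+1)^2}\Big),
\]
for which again $\beta=2K-1$.

In Step 2, let $\F$ consist of the $C^3$ functions whose first three
derivatives have operator norm at most one. Take $\rho_t=e^{-B/t}$, and give
$W_t$ the covariance matrix
\[
\Sigma-\rho_t\Sigma\rho_t^\top=\int_0^{1/t}e^{-uB}v(\lambda^*)e^{-uB^\top}du
=\frac{v(\lambda^*)}{t}+O(t^{-2}),
\]
which is positive semidefinite. Then \eqref{eq:contract} holds with the factor
$e^{-(K-1/2)/t}$ on the right.

In Step 3, put
$\eta(\lambda)=|m(\lambda)-H(\lambda-\lambda^*)|/|\lambda-\lambda^*|$ and
$\eta(\lambda^*)=0$. This function is bounded and continuous at $\lambda^*$, so
$\E\{\eta(\lambda_t)^2\}\to0$. Since
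$\sqrt{1+1/t}\,\{I-H/(t+1)\}=\rho_t+O(t^{-2})$,
\[
|Y_{t+1}-\rho_tY_t-U_t|\le\{\eta(\lambda_t)+O(1/t)\}\,|Y_t|/t .
\]
The expectation of the right side is $o(1/t)$ and replaces the first term of
\eqref{eq:error}. The other terms are treated as before, with the trace norm of
the difference of covariance matrices in the second. Lemma~\ref{lem} gives
$d_t\to0$, and hence the normal limit.

Finally, \eqref{eq:shift} holds in each coordinate, so every optimal $\kappa$
moves by $\sigma^2/2$. Conditioning on the $\theta_s$ shows that the covariance
matrix of $\wh D(\lambda^*)$ exceeds that of $\wt D(\lambda^*)$ by
$\sigma^2I_F(\lambda^*)/S$. Multiply on both sides by $P(\lambda^*)$ and apply
the linear map $\mathcal L$, which is the same for $\wh G$ and $\wt G$ because
they have the same mean.
\end{proof}

\end{document}
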